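# Equivalence of Extended Regular Expressions over One Letter Is PSPACE-Complete: The Cost of Complement in String Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complement is the most expensive regular operation a string solver has to support: over two letters, emptiness of regular expressions with complement is non-elementary. Over one letter the problem has been known to be elementary since 1974, but to our knowledge its complexity has remained open. We prove that emptiness and equivalence over one letter are PSPACE-complete, even when intersection and binary counting are added. Although a single star can square the size of an automaton, every such expression of size $n$, written as a tree, has a deterministic automaton with $2^{O(n^4)}$ states. Without intersection and counting, non-emptiness for at most $d$ nested complements is $\Sigma_d^p$-complete. Over any alphabet, satisfiability of string constraints with complement, word equations, lengths and string-number conversion is PSPACE-complete when the number of letter runs per variable is bounded in unary. Allowing shared subexpressions, or passing from powers of a letter to powers of a given word, makes non-emptiness complete for alternating exponential time with polynomially many alternations.

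## 1 Introduction

String solvers decide formulae built from word equations, regular membership predicates and arithmetic on lengths. Complement enters such formulae whenever a program rejects an input that matches a pattern, and its interplay with the star is delicate even for a single letter. Suppose that a protocol pads its messages with blocks of 6, 9 or 20 copies of a byte $a$. The constraint
$$x\in\overline{(a^6\cup a^9\cup a^{20})^*}\ \wedge\ \mathrm{len}(x)\ge c$$
asks for a long padding that cannot be produced. Over the alphabet $\{a\}$ it is satisfiable for $c=43$ and unsatisfiable for $c=44$. In general, $(a^m\cup a^{m+1})^*$ misses a word of length $m^2-m-1$ and contains all longer ones. So a star can square the range of lengths that a solver has to inspect, and it is natural to fear that nested stars and complements square it again and again.

Berzish et al. [2] classified the theories of regular membership that occur in solver benchmarks. They show that the complement-free theory with lengths and concatenation is PSPACE-complete, by a procedure that computes lengths on unary automata. With complement, their space bounds become a tower of exponentials whose height grows with the number of complements. The lower bound comes from Stockmeyer [15] and needs two letters. They also prove that combining lengths, concatenation and string-number conversion is undecidable. Since then, Draghici, Haase and Manea [4] have shown decidability when concatenation is dropped, and Gambhir [7] has shown that word equations with lengths are already undecidable.

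The one-letter case goes back to Stockmeyer and Meyer [16]. They proved that inequivalence is NP-complete with star but without complement, and in P with complement but without star. In the latter case it becomes PSPACE-complete once lengths may be written in binary. For star and complement together, Rangel [13] proved that the problem is elementary; see [9] for a survey. The known state complexities of the individual operations [12,18] give doubly exponential automata, and hence an algorithm in exponential space. We know of no better published upper bound. Circuits over sets of numbers without the star were classified by McKenzie and Wagner [11].

We close this gap. The main result is that repeated squaring cannot happen in an expression written as a tree (Theorem 1). It follows that emptiness and equivalence over one letter are PSPACE-complete (Theorem 2). For expressions without intersection and counting, the tower of [2] is replaced by the polynomial hierarchy (Theorem 3). The bound carries over to runs of a letter in words over any alphabet. As a consequence, the strongest theory of [2], with word equations added, is PSPACE-complete when the number of runs per variable is bounded in unary (Theorem 4). Finally, we determine the complexity when subexpressions may be shared, and when the letter is replaced by a word given in the input (Theorem 5). In both cases repeated squaring does happen.

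To summarize, complement costs polynomial space on powers of a letter and alternating exponential time on powers of a word, compared with non-elementary space on arbitrary strings.

## 2 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^+=\mathbb N\setminus\{0\}$. Logarithms are to base 2. An *extended regular expression*, or just *expression*, over a finite alphabet $A$ is built from $\emptyset$, $\varepsilon$ and the letters by
$$E\cup F,\qquad E\cap F,\qquad E\cdot F,\qquad E^*,\qquad \overline E,\qquad E^{[k,l]}.$$
Here $L(\overline E)=A^*\setminus L(E)$. The *counting* operation has $0\le k\le l$ and $l\ge1$ written in binary, and $L(E^{[k,l]})=\bigcup_{j=k}^l L(E)^j$.

An expression is a tree. Its *size* $|E|$ is the number of nodes, where a counting node is charged $1+\lceil\log l\rceil$. An expression is *plain* if it uses neither intersection nor counting. Its *complement depth* is the largest number of complements on a branch. (The parameter of [2] adds the depths at binary nodes, whereas we take the maximum.)

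For $X,Y\subseteq\mathbb N$ let $X+Y=\{x+y: x\in X,\ y\in Y\}$. Let $X^{(j)}$ be the $j$-fold sum of $X$, with $X^{(0)}=\{0\}$. Put $X^{[k,l]}=\bigcup_{j=k}^lX^{(j)}$ and $X^*=\bigcup_{j\ge0}X^{(j)}$, so that $X^*$ is the submonoid of $\mathbb N$ generated by $X$.

For $p\ge1$, a set $X$ is *$(t,p)$-periodic* if $x\in X\Leftrightarrow x+p\in X$ for all $x\ge t$. It is *$b$-bounded* if it is $(b,p)$-periodic for some $p\le b$. A non-empty $b$-bounded set has an element below $2b$.

The class $\mathsf{AEXP}(\mathrm{poly})$ consists of the problems decided by alternating Turing machines in time $2^{n^{O(1)}}$ with polynomially many alternations. It contains NEXP and is contained in EXPSPACE. All reductions are polynomial-time many-one reductions.

## 3 From String Constraints to Sets of Numbers

Over $A=\{a\}$ we identify $a^x$ with $x$ and write $[\![E]\!]\subseteq\mathbb N$ for $L(E)$. Concatenation becomes addition of sets. If $[\![E]\!]$ is $b$-bounded, then $L(E)$ has a deterministic automaton with at most $2b$ states.

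**The resulting problems.** Besides emptiness, universality, inclusion and equivalence over one letter, we consider three problems that arise in a solver.

A *run* of a word is a maximal non-empty factor consisting of copies of one letter. A *pattern* is a word over letters and string variables. A *string constraint* is a Boolean combination of the following atoms:

- equations $\alpha=\beta$ between patterns;
- memberships $\alpha\in E$ of a pattern in a variable-free expression;
- linear constraints on integer variables and lengths of patterns;
- atoms $\mathrm{numstr}(m,\alpha)$, stating that $\alpha$ is a word over $\{0,1\}$ with binary value $m$, leading zeros being allowed.

This contains the theory $\mathcal A_{elnc}$ of [2]. *Run-bounded satisfiability* asks, given a string constraint and a number $r$ in unary, for a solution in which each string variable has at most $r$ runs. The runs may be arbitrarily long.

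Solver input may also name a subexpression and use it several times. A *unary circuit* is a directed acyclic graph with inputs $\emptyset,\{0\},\{1\}$, with gates $\cup,\cap,+,{}^*$ and complement, and with one output. *Circuit non-emptiness* asks whether the output set is non-empty.

Finally, solvers based on flattening [1] search among concatenations of powers of words. The simplest instance is *periodic non-emptiness*: given an expression $E$ and a non-empty word $w$, decide whether $L(E)\cap w^*\ne\emptyset$.

**Where the difficulty lies.** For a non-empty set $X$ and a number $c\ge1$ we have
$$\{\min X\}=X\cap\overline{X+\mathbb N^+},\qquad c^2=\min\big(c\mathbb N\cap(1+(c+1)\mathbb N)\big).\tag{1}$$
So $O(n)$ gates define $\{2^{2^n}\}$, and no analysis that treats the operations one at a time can beat the doubly exponential bound. However, (1) uses its argument several times. The question is whether some other construction squares a number while mentioning it only once.

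## 4 Complexity of the Theories

Table 1 summarizes the results. We state them here with the ideas behind them. Complete proofs are in Appendix A.

| Strings | Input | Non-emptiness |
|---|---|---|
| powers of one letter | plain expression, complement depth $\le d$ | $\Sigma_d^p$-complete |
| powers of one letter | expression | PSPACE-complete |
| at most $r$ runs, $r$ in unary | expression | PSPACE-complete |
| powers of one letter | circuit | $\mathsf{AEXP}(\mathrm{poly})$-complete |
| powers of a given word | expression | $\mathsf{AEXP}(\mathrm{poly})$-complete |
| all words over two letters | expression | non-elementary [15] |

*Table 1. The cost of complement, by the shape of the strings.*

We begin with the bound on which our polynomial-space algorithms rest.

**Theorem 1.** *If $E$ is an expression of size $n$ over one letter, then $[\![E]\!]$ is $2^{48n^4}$-bounded. In particular, $L(E)$ has a deterministic automaton with $2^{O(n^4)}$ states.*

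Follow the path from the root that always enters the larger child, as in the heavy-path decomposition of [14]. The subexpressions hanging off this path have size at most $n/2$ and are bounded by induction. Between two consecutive stars on the path, a submonoid $H$ is transformed by a star-free map $f$ that mentions its argument once. This map is therefore monotone or antitone.

We measure $H$ by the product of its threshold and its greatest common divisor $g$. If $f(H)$ is infinite, the next star can enlarge the threshold substantially only by shrinking the period, and the product changes little. If $f(H)$ is finite, the next star costs a factor of at most the least positive element of $f(H)$. The key step, Lemma 3, bounds this element by $g$ times a quantity that depends on $f$ alone. It uses the fact that a submonoid becomes denser as one moves to the right. A monotone image of it cannot acquire elements late and then lose them all, and an antitone image shows its first element early.

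So along the path the measure is only multiplied by fixed powers of the bounds for the side expressions. The squaring can occur only when we pass from one path to the next, which happens logarithmically often on each branch.

**Theorem 2.** *Emptiness, universality, inclusion and equivalence of expressions over one letter are PSPACE-complete. Hardness holds for plain expressions.*

By Theorem 1, a witness can be written in binary with polynomially many digits, and it can be checked recursively. The lower bound is the easier half. It extends the encoding of assignments by residues modulo primes from [16] to quantified formulae, and it spends one complement per quantifier block. This gives the exact counterpart of the hierarchy in [2].

**Theorem 3.** *For every fixed $d\ge1$, non-emptiness of plain expressions over one letter with complement depth at most $d$ is $\Sigma_d^p$-complete.*

We now return to larger alphabets. The automaton for an expression may then be of non-elementary size, but Theorem 1 still controls how it acts on each run of a letter.

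**Theorem 4.** *For every expression $E$ of size $n$ and every letter $a$ there are $t,p\le2^{O(n^5)}$ such that $\{x: ua^xv\in L(E)\}$ is $(t,p)$-periodic for all words $u,v$. Run-bounded satisfiability of string constraints is PSPACE-complete.*

Over one letter the bound on runs is no restriction. Hence the theory $\mathcal A_{elc}$ of [2], with complement, lengths and concatenation, is PSPACE-complete over a one-letter alphabet.

It is natural to ask whether the tree shape and the single letter are needed. Unless PSPACE equals $\mathsf{AEXP}(\mathrm{poly})$, both are.

**Theorem 5.** *Circuit non-emptiness and periodic non-emptiness are $\mathsf{AEXP}(\mathrm{poly})$-complete. The latter is hard already for plain expressions over two letters, with the word $w$ part of the input.*

For circuits, (1) provides doubly exponential moduli, and the residues of a single number then store several truth tables of exponential length. The use of short definitions of doubly exponential numbers follows Fischer and Rabin [6]. For periodic words, the position at which a factor starts and ends serves as the address of a register. One expression can thus hold all gates of a circuit and their complements at once, and can be updated while being mentioned only once.

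## 5 Conclusion

We have determined the complexity of regular expressions with star and complement over one letter, and derived a polynomial-space procedure for string constraints with boundedly many runs. The analysis also has a message for solver design: over one letter, sharing subexpressions changes the complexity class, although it makes no difference to membership in the absence of the star [11]. We have not tried to optimise the exponent in Theorem 1. We leave open the complexity of periodic non-emptiness for a fixed word such as $w=ab$, since our lower bound uses a word that grows with the input.

## A Proofs

### A.1 The bound for one letter

We split periodicity into two halves. A set $X$ is *$(t,q)$-rising* if $x\in X\Rightarrow x+q\in X$ for all $x\ge t$. It is *$(t,q)$-falling* if $x+q\in X\Rightarrow x\in X$ for all $x\ge t$. Both properties survive increasing $t$ and replacing $q$ by a multiple.

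**Lemma 1.**

*(a) Complement exchanges $(t,q)$-rising and $(t,q)$-falling sets. Arbitrary unions and intersections preserve each property.*

*(b) If $j\ge1$ and each $X_\nu$ is $(t_\nu,q)$-rising, then $X_1+\dots+X_j$ is $(t_1+\dots+t_j+(j-1)q,\ q)$-rising. The same holds for falling sets.*

*Proof.* Part (a) is immediate. For (b) it suffices to treat $j=2$. Let $x\ge t_1+t_2+q$, and below let $u_\nu\in X_\nu$. If $x=u_1+u_2$, then some $u_\nu\ge t_\nu$, and in the rising case we add $q$ to it. If $x+q=u_1+u_2$, then some $u_\nu\ge t_\nu+q$, and in the falling case we subtract $q$ from it. ∎

A *chain* is a finite composition of the following steps, each of which has a *weight*.

- $X\mapsto\overline X$, of weight 1.
- $X\mapsto X\cup G$, $X\mapsto X\cap G$ or $X\mapsto X+G$, of weight $b+2$. Here the *side set* $G$ is fixed and $b$-bounded, and we fix a period of at most $b$ that witnesses this.
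- $X\mapsto X^{[k,l]}$, of weight $2l$.

The *weight* $W$ of the chain is the product of the weights of its steps. Its *period* $P$ is the product of the periods of its side sets, so $P\le W$. The chain is *even* or *odd* according to its number of complements. Even chains are monotone for inclusion and odd chains are antitone. Every chain $f$ is *causal*: for each $m$, the set $f(X)\cap[0,m)$ depends only on $X\cap[0,m)$.

**Lemma 2.** *Let $f$ be a chain of weight $W$ and period $P$, let $P\mid q$, and let $t\ge q$. If $X$ is $(t,q)$-rising, then $f(X)$ is $(Wt,q)$-rising for even $f$ and $(Wt,q)$-falling for odd $f$. The same holds with rising and falling exchanged. In particular, if $X$ is $(t,q)$-periodic, then $f(X)$ is $(Wt,q)$-periodic.*

*Proof.* Apply Lemma 1 to each step. A side set is $(b,q)$-periodic and $\{0\}$ is $(1,q)$-periodic. The new threshold is at most the weight of the step times the old one, because
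$$t+b+q\le(b+2)t\qquad\text{and}\qquad jt+(j-1)q\le2lt\quad(1\le j\le l).\tag{2}$$
∎

For a submonoid $H\ne\{0\}$ of $\mathbb N$, let $g(H)$ be its greatest common divisor. Recall that $H$ contains all sufficiently large multiples of $g(H)$. Put $g(\{0\})=1$.

**Lemma 3.** *Let $H$ be a submonoid of $\mathbb N$ and let $f$ be a chain of weight $W$. If $f(H)$ is finite and has a positive element, then it has a positive element that is at most $4W^4g(H)$.*

*Proof.* Let $P$ be the period of $f$, and put $g=g(H)$ and $p=gP$. If $H=\{0\}$, then $f(H)$ is $(WP,P)$-periodic by Lemma 2. Being finite, it lies below $WP\le W^2$. So assume $H\neq\{0\}$, and let $m$ be the least positive element of $H$.

**Case 1: $m\le2Wp$.** Put $q=mP$. Since $q\in H$, the set $H$ is $(q,q)$-rising. By Lemma 2, $f(H)$ is $(Wq,q)$-rising or $(Wq,q)$-falling. If it is rising, finiteness puts all its elements below $Wq$. If it is falling, we can subtract $q$ from any element that is at least $Wq+q$, so its least positive element is below $Wq+q$. In both cases we are done, since $2Wq\le4W^2P^2g\le4W^4g$.

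**Case 2: $m>2Wp$.** Let $f_i$ consist of the first $i$ steps of $f$, and let $W_i$ be its weight. Put
$$X_i=f_i(H),\qquad Z_i=f_i(\{0\}),\qquad\theta_i=W_ip.$$
By Lemma 2, $Z_i$ is $(\theta_i,p)$-periodic. By causality, $X_i$ and $Z_i$ agree below $m$. We first observe:

> (∗) If $f_i$ is odd, then every $x\in X_i$ is congruent modulo $p$ to some $x'\in X_i$ with $x'<\theta_i+p$, and $x'$ is positive if $x$ is.

Indeed, $f_i$ is antitone, so $X_i\subseteq Z_i$. If $x<\theta_i+p$, take $x'=x$. Otherwise reduce $x$ modulo $p$ to some $x'\in Z_i\cap[\theta_i,\theta_i+p)$. Then $x'<2Wp<m$, so $x'\in X_i$.

If $f$ is odd, (∗) gives a positive element below $2Wp\le 2W^2g$, and we are done. It remains to treat even $f$.

The set $H$ is $(t,p)$-periodic for some $t\ge p$. By Lemmas 1 and 2, each $X_i$, and each sum of copies of $X_i$ and side sets, is also $(t',p)$-periodic for some $t'$. For any such set $X$, let its *limit* $X^\infty$ be the union of residue classes modulo $p$ that agrees with $X$ from some point on. Taking limits commutes with finite Boolean operations. Say that $X$ is *below its limit from $s$* if $X\cap[s,\infty)\subseteq X^\infty$, and *above its limit from $s$* if $X^\infty\cap[s,\infty)\subseteq X$.

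> **Claim.** $X_i$ is below its limit from $\theta_i$ if $f_i$ is even, and above its limit from $\theta_i$ if $f_i$ is odd.

For $i=0$ we have $H\subseteq g\mathbb N=H^\infty$. Complement exchanges the two properties, and finite unions and intersections preserve each. A $b$-bounded side set has both properties from $b$, and $\{0\}$ has both from 1.

To pass from $i$ to $i+1$, it therefore remains to consider a sum $Y=Y_1+\dots+Y_j$ with $j\ge 1$, in which each $Y_\nu$ is $X_i$ or a $b$-bounded side set. Put $s_\nu=\theta_i$ or $s_\nu=b$ accordingly, and let $s=s_1+\dots+s_j+(j-1)p$. For the sums occurring in step $i+1$, inequality (2) gives $s\le\theta_{i+1}$.

Let $f_i$ be even, and let $x=u_1+\dots+u_j\ge s$ with $u_\nu\in Y_\nu$. Some $u_\nu$ is at least $s_\nu$, and so it lies in $Y_\nu^\infty$. Adding large multiples of $p$ to this summand shows that $x\in Y^\infty$.

Let $f_i$ be odd, and let $x\in Y^\infty$ with $x\ge s$. Write $x+\lambda p=u_1+\dots+u_j$ with $u_\nu\in Y_\nu$. If $\lambda$ is large enough, one summand, say $u_1$, lies in the range where $Y_1$ agrees with $Y_1^\infty$. For each $\nu\geq 2$, replace $u_\nu$ by a congruent $u'_\nu\in Y_\nu$ with $u'_\nu<s_\nu+p$. This is possible by (∗) for $X_i$, and by periodicity for a side set. Then
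$$u_1'=x-u'_2-\dots-u'_j$$
is at least $s_1$ and congruent to $u_1$. It lies in $Y_1^\infty$, and hence in $Y_1$. Thus $x\in Y$, which proves the claim.

Now let $f$ be even. Since $f(H)$ is finite, its limit is empty. By the claim, all its elements are below $Wp\le W^2g$. ∎

The *cost* of a submonoid $H$ is the least product $g(H)\cdot c$ such that $c\ge g(H)$ and $H$ is $(c,g(H))$-periodic. The cost of $\{0\}$ is 1. The next lemma is the usual argument for the Frobenius problem, with the common divisor kept in view.

**Lemma 4.** *Let $Y$ be $(t,p)$-periodic with $t\ge p$, and let $Y$ have a least positive element $\mu$. The cost of $Y^*$ is at most $\mu t$ if $Y$ is finite, and at most $2pt$ if $Y$ is infinite.*

*Proof.* Let $g=\gcd Y=g(Y^*)$. In a finite abelian group of order $e$, every element is a sum of at most $e-1$ members of any generating set, since a shortest such sum has distinct partial sums.

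Suppose that $Y$ is finite. Then its elements are below $t$, and they generate the group $g\mathbb Z/\mu\mathbb Z$ of order $e=\mu/g$. Every multiple $x\ge et$ of $g$ is congruent modulo $\mu$ to an element of $Y^*$ below $et$. Adding copies of $\mu$ shows that $x\in Y^*$. We may therefore take $c=et\geq g$, and $gc=\mu t$.

Suppose that $Y$ is infinite. Then $y+p\mathbb N\subseteq Y$ for some $y<t+p\le2t$, and so $g\mid p$. Every element of $Y$ is congruent modulo $p$ to an element of $Y$ below $2t$. These elements generate the group $g\mathbb Z/p\mathbb Z$ of order $e=p/g$. Let $x\ge2et$ be a multiple of $g$. Choose $z\in Y^*$ with $z\le2(e-1)t$ and $z\equiv x-y\pmod p$. Then $x-z\in y+p\mathbb N$, so $x\in Y^*$. We may take $c=2et\geq g$, and $gc=2pt$. ∎

**Lemma 5.** *Let $H$ be a submonoid of cost $\Phi$ and let $f$ be a chain of weight $W$. Then $f(H)$ is $W^2\Phi$-bounded, and $f(H)^*$ has cost at most $4W^6\Phi$.*

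*Proof.* Write $\Phi=gc$ with $g=g(H)$, and let $P$ be the period of $f$. The set $H$ is $(cP,gP)$-periodic. By Lemma 2, $Y=f(H)$ is $(t,p)$-periodic with $p=gP$ and $t=WcP$. Since $p\le t\le W^2c$, the first statement follows.

If $Y$ has no positive element, then $Y^*$ has cost 1. If $Y$ is infinite, Lemma 4 bounds the cost by $2pt\le2W^3\Phi$. Otherwise Lemmas 3 and 4 bound it by $4W^4g\cdot W^2c=4W^6\Phi$. ∎

**Proof of Theorem 1.** We use induction on $n$. Walk from the root of $E$ to a leaf, always entering a child of largest size. Let $n_1,n_2,\dots$ be the sizes of the subexpressions that hang off this path. Then $n_i\le n/2$ and $\sum_i n_i\le n$. By induction, the $i$-th of them denotes a $2^{48n_i^4}$-bounded set.

The leaf denotes a 2-bounded set $G$, which we regard as the step $X\mapsto X+G$ applied to $\{0\}$. Every other node of the path is a star or a step of a chain. If the path has $r$ stars, we obtain possibly empty chains $f_0,\dots,f_r$, of weights $W_0,\dots,W_r$, such that
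$$H_0=\{0\},\qquad H_{j+1}=f_j(H_j)^*,\qquad[\![E]\!]=f_r(H_r).$$
By Lemma 5, $[\![E]\!]$ is $B$-bounded for $B=4^r\prod_jW_j^6$.

The contributions to $\log B$ are 2 for a star, 0 for a complement, 12 for the leaf, $6(1+\log l)$ for a counting node, and at most $6(48n_i^4+1)$ for the $i$-th binary node. Hence
$$\log B\le12n+288\sum_in_i^4\le12n+288\,(n/2)^3\,n=12n+36n^4\le48n^4.\qquad∎$$

### A.2 Complexity over one letter

**Lemma 6.** *Given an expression $E$ over any alphabet, and a word $u$ as a list of runs with lengths in binary, we can decide $u\in L(E)$ in polynomial space.*

*Proof.* We decide recursively whether a factor of $u$, given by two positions in binary, lies in $L(F)^s$, where $F$ is a subexpression and $s$ is in binary. The case $s=0$ is trivial. For $s\ge2$, try all cut positions and recurse with $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$.

For $s=1$, inspect the root of $F$. Atoms and Boolean operations are direct, and for a concatenation we try all cuts. For counting we try all exponents in $[k,l]$, and for a star all exponents up to $|u|$. The recursion has polynomial depth, and each call stores polynomially many bits. ∎

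**Lemma 7.** *Non-emptiness of plain expressions over one letter is PSPACE-hard. For fixed $d\ge1$ and complement depth at most $d$, it is $\Sigma_d^p$-hard.*

*Proof.* Let $\chi$ be a 3-CNF formula whose $N\geq 1$ variables are partitioned into blocks $V_1,\dots,V_d$. Put $\Psi_1=\chi$ and $\Psi_{i+1}=\neg\exists V_i\,\Psi_i$. Deciding $\exists V_d\,\Psi_d$ is $\Sigma_d^p$-complete for fixed $d$, and PSPACE-complete when $d$ is part of the input [16,17].

Assign the first $N$ primes to the variables, and let $M$ be their product. A number *encodes* the assignment in which a variable is true exactly if its prime divides the number. Split the next $(d-1)N$ primes into groups of $N$, and let $Q_i$ be the product of the primes in the first $i-1$ groups. Then $\gcd(Q_i,M)=1$ and $Q_{i+1}\ge MQ_i$.

Each of the following sets is, apart from the element 0 of $T_i$, a union of polynomially many residue classes with polynomially bounded moduli. So each has a plain, complement-free expression of polynomial size.

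- $F$ is the set of numbers whose assignment falsifies a clause of $\chi$.
- $T_i$ consists of 0 and the numbers not divisible by $Q_i$.
- $D_i$ is the set of numbers not divisible by the prime of some variable in $V_{i+1}\cup\dots\cup V_d$.

Define
$$E_1=\overline{F\cup T_1},\qquad E_{i+1}=\overline{(E_i\cdot\overline{D_i})\cup T_{i+1}}.$$
Then $E_d$ has polynomial size and complement depth $d$. We show that $[\![E_i]\!]$ consists of the positive multiples of $Q_i$ whose assignment satisfies $\Psi_i$. This is clear for $i=1$.

Let $x$ be a positive multiple of $Q_{i+1}$. Then $x\in[\![E_i\cdot\overline{D_i}]\!]$ if and only if some $y\le x$ in $[\![E_i]\!]$ is congruent to $x$ modulo the primes of $V_{i+1}\cup\dots\cup V_d$. The numbers $Q_i,2Q_i,\dots,MQ_i$ are at most $x$ and cover all residues modulo $M$. By induction, such a $y$ therefore exists exactly when the assignment of $x$ satisfies $\exists V_i\,\Psi_i$. This proves the statement for $i+1$.

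Finally, every assignment is encoded by a positive multiple of $Q_d$. Hence $[\![E_d]\!]\ne\emptyset$ if and only if $\exists V_d\,\Psi_d$ holds. ∎

**Proof of Theorem 2.** Each of the four problems reduces to emptiness of a Boolean combination of the input expressions, of linear size. By Theorem 1, a non-empty expression of size $n$ contains a number below $2^{48n^4+1}$. We try all these numbers using Lemma 6.

Hardness of emptiness follows from Lemma 7. Moreover, $E$ is empty if and only if $\overline E$ is universal, if and only if $E$ is included in $\emptyset$, if and only if $E$ is equivalent to $\emptyset$. ∎

The next lemma is a special case of a result of Eisenbrand and Shmonin [5]. We include their argument.

**Lemma 8.** *If $x\in X^{(j)}$, then $x$ is a sum of $j$ elements of $X$ among which only $O(\log(x+2))$ are distinct.*

*Proof.* Choose a representation whose set $I$ of distinct summands is smallest. Suppose that two different subsets of $I$ have the same cardinality and the same sum. After removing their common part, they are disjoint and non-empty. Trading one copy of each element of the first for one copy of each element of the second, as often as possible, removes a summand from $I$. This contradicts minimality. So all subsets differ in cardinality or sum, which gives $2^{|I|}\le(|I|+1)(x+1)$. ∎

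**Proof of Theorem 3.** Hardness is Lemma 7. By Theorem 1 it suffices to show that $x\in[\![E]\!]$, with $x$ in binary, can be decided in $\Sigma_d^p$. For depth 0 this test is in P, by repeated squaring of the transition matrix of an automaton.

For depth at most $d$ with $d\ge1$, treat the maximal complemented subexpressions of $E$ as letters. This gives a polynomial-size automaton, with $Q$ states, whose transitions are labelled by $\varepsilon$, by $a$, or by some $\overline F$ with $F$ of depth at most $d-1$. We have $x\in[\![E]\!]$ exactly if, along some accepting path, one can choose an element of each label so that the choices sum to $x$. A shortest such path has at most $(x+1)Q$ transitions.

Guess in binary how often each transition is used. Check by Euler's degree and connectivity conditions that these counts come from an accepting path. For each transition, guess the chosen elements and their multiplicities. By Lemma 8, polynomially many distinct elements suffice. Check the counts and the total sum. What remains is a conjunction of polynomially many tests $y\notin[\![F]\!]$. These are in P if $d=1$, and in $\Pi^p_{d-1}$ by induction otherwise. ∎

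### A.3 Strings with few runs

**Lemma 9.** *Given an expression $E$ of size $n$ and a letter $a$, we can compute in polynomial space numbers $t,p\le2^{O(n^5)}$ such that $\{x: ua^xv\in L(E)\}$ is $(t,p)$-periodic for all words $u,v$.*

*Proof.* For a subexpression $F$, put $S_F(u,v)=\{x: ua^xv\in L(F)\}$ and $U_F=S_F(\varepsilon,\varepsilon)$. Replacing all letters other than $a$ by $\emptyset$ turns $F$ into a one-letter expression for $U_F$. By Theorem 1, $U_F$ is $B$-bounded for $B=2^{48n^4}$.

We can find $p_F\le B$ such that $U_F$ is $(B,p_F)$-periodic. Indeed, since $U_F$ is $B$-bounded, it suffices to test each candidate on all $x\in[B,2B)$, using Lemma 6. Put $p=B\prod_Fp_F\le B^{n+1}$ and $t_F=6^{|F|}p$.

We show by induction that every $S_F(u,v)$ is $(t_F,p)$-periodic. Atoms and Boolean operations are immediate.

*Concatenation.* The set $S_{FG}(u,v)$ is the union of

- the set $S_F(u,\varepsilon)+S_G(\varepsilon,v)$,
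- the sets $S_F(u,v_1)$ with $v=v_1v_2$ and $v_2\in L(G)$, and
- the sets $S_G(u_2,v)$ with $u=u_1u_2$ and $u_1\in L(F)$.

By Lemma 1, the threshold $t_F+t_G+p$ suffices.

*Counting.* Iterating the previous case shows that $2l\,t_F$ suffices for $F^{[k,l]}$.

*Star.* Let $u=u_1u_2$ and $v=v_1v_2$ range over the factorisations with $u_1,v_2\in L(F^*)$. Let $\Lambda$ be the union of the sets $S_F(u_2,\varepsilon)$, together with $\{0\}$ if $u\in L(F^*)$. Let $\Lambda'$ be the union of the sets $S_F(\varepsilon,v_1)$, together with $\{0\}$ if $v\in L(F^*)$. Then
$$S_{F^*}(u,v)=(\Lambda+U_{F^*}+\Lambda')\ \cup\ \bigcup S_F(u_2,v_1).$$
The inclusion from right to left is clear. For the converse, factorise $ua^xv$ into words of $L(F)$, and count both ends of the word as boundaries. If some boundary lies in $[|u|,|u|+x]$, cutting at the first and last such boundary puts $x$ in the first term. Otherwise a single factor covers $a^x$, and $x$ lies in the second term. By Lemma 1, the threshold $2t_F+B+2p\le6t_F$ suffices.

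In each case the threshold obtained is at most the one claimed. Take $t=t_E$. ∎

**Proof of Theorem 4.** The first statement is Lemma 9. Hardness follows from Theorem 2, with one letter and $r=1$. For the upper bound we give a nondeterministic polynomial-space procedure, which suffices by Savitch's theorem.

For each string variable, guess the sequence of letters of its runs, and introduce a positive integer unknown for the length of each run. After merging adjacent runs of the same letter, each pattern has a known sequence of polynomially many run letters, and its run lengths are linear terms. We translate the atoms as follows.

- A length is a linear term.
- A word equation is false if the two sequences of run letters differ. Otherwise it is a conjunction of linear equations.
- An atom $\mathrm{numstr}(m,\alpha)$ is false if $\alpha$ has a letter outside $\{0,1\}$. Otherwise it equates $m$ with a sum of terms $2^{e'}-2^e$, one for each run of ones. Here $e$ and $e'$ are the linear terms giving the distances of the two ends of the run from the right end of $\alpha$.
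- For an atom $\alpha\in E$, take for each run of $\alpha$ the numbers $t,p$ that Lemma 9 gives for $E$ and its letter. Guess a representative $\rho$ with $1\le\rho<t+p$. Add the requirement that the length of the run equals $\rho$ if $\rho<t$, and lies in $\rho+p\mathbb N$ otherwise. Applying Lemma 9 to one run at a time shows that the atom has the same truth value as on the word whose run lengths are the representatives. Compute this value by Lemma 6 and substitute it.

The constraint has a solution with at most $r$ runs per variable exactly if some guess leads to a satisfiable formula. After integer variables are written as differences, that formula is a polynomial-size existential formula over $(\mathbb N,0,1,+,\le,x\mapsto2^x)$. Satisfiability of such formulae is in NP [3]. ∎

### A.4 Sharing and periodic words

**Lemma 10.** *Circuit non-emptiness is in $\mathsf{AEXP}(\mathrm{poly})$.*

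*Proof.* By Lemmas 1 and 4, a gate with $b$-bounded inputs has a $3b^2$-bounded output. So a non-empty circuit with $n$ gates contains a number $x$ with $2^{O(n)}$ bits. Guess $x$ and verify it from the output downwards.

At a union, choose an input existentially. At an intersection, choose one universally. At a complement, exchange the existential and universal roles. At a sum, guess two summands and check one of them universally. At a star, guess a representation as in Lemma 8, with positive summands and binary multiplicities, and check one summand universally. This takes exponential time and $O(n)$ alternations. ∎

**Lemma 11.** *Circuit non-emptiness is $\mathsf{AEXP}(\mathrm{poly})$-hard.*

*Proof.* We reduce from truth of second-order Boolean sentences, which quantify over propositions and Boolean functions. This problem is $\mathsf{AEXP}(\mathrm{poly})$-complete [8,10]. By naming arguments with new propositions, we may assume that functions are applied only to propositional variables.

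*Step 1: truth tables as numbers.* Let $n$ bound the arities and put $c_i=2^{2^i}$. A function of arity $s$ is its truth table, a number below $c_s$. Propositions are the case $s=0$. For $i<n$, let $\mathrm{Split}_i(z,z',z'')$ state that
$$z=c_iz'+z''\quad\text{and}\quad z',z''<c_i.$$
The function with table $z_s$ is true at $(\beta_{s-1},\dots,\beta_0)$ exactly if there are $z_i,y_i$ for $i<s$ with $z_0=1$ and
$$\bigwedge_{i<s}\Big(\big(\beta_i=1\wedge\mathrm{Split}_i(z_{i+1},z_i,y_i)\big)\vee\big(\beta_i=0\wedge\mathrm{Split}_i(z_{i+1},y_i,z_i)\big)\Big).$$
We obtain an equivalent first-order sentence of polynomial size. Its atoms are $z=0$, $z=1$, $z<c_s$, and $\mathrm{Split}_i$ on three distinct variables. Its atoms bound every quantified variable by $c_n$.

Let the sentence have $v\ge2$ variables. We may let the $j$-th variable range over $[0,m_j)$, where $m_j=c_{n+j}+1$. These Fermat numbers are pairwise coprime, and their product $M$ is below $c_{n+v+1}$.

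*Step 2: constants.* From singletons $\{c\}$ and $\{c'\}$, a constant number of gates defines the progression $c+c'\mathbb N$, the interval $[c,\infty)=\{c\}+\mathbb N$, and its complement $[0,c)$. By (1) we can take minima and define the numbers $c_i$ and $m_j$. A product of distinct $m_j$ is their least positive common multiple, so it can be defined as well.

*Step 3: atoms.* A number $x$ encodes the tuple $(x\bmod m_j)_j$. A set *represents $\psi$ from $T$* if it consists exactly of the $x\ge T$ whose tuple satisfies $\psi$. Put $T_0=c_{n+v+2}$. For a variable with modulus $m$, the atoms $z=0$, $z=1$ and $z<c_s$ are represented from $T_0$ by intersecting $[T_0,\infty)$ with $m\mathbb N$, with $1+m\mathbb N$, and with $[0,c_s)+m\mathbb N$, respectively.

Consider $\mathrm{Split}_i$ on variables with moduli $m,m',m''$. Let $e'$ and $e''$ be the least numbers with residues $(c_i,1,0)$ and $(1,0,1)$ for these moduli. Both are minima of intersections of progressions. Since $e'\equiv1\pmod{m'}$ and $0<c_i<m'$, we have
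$$c_ie'=\min\big(e'\mathbb N\cap(c_i+m'\mathbb N)\big).$$
This defines $\{\lambda e':\lambda<c_i\}=e'\mathbb N\cap[0,c_ie')$. Using $m''$ in place of $m'$ defines $\{\kappa e'':\kappa<c_i\}$ in the same way.

The number $\lambda e'+\kappa e''$ has residues $(c_i\lambda+\kappa,\lambda,\kappa)$, and it is below $2c_iM\le T_0$. Therefore
$$\big(\{\lambda e':\lambda<c_i\}+\{\kappa e'':\kappa<c_i\}+mm'm''\mathbb N\big)\cap[T_0,\infty)$$
represents the atom from $T_0$.

*Step 4: connectives and quantifiers.* We can raise $T$ by intersecting with an interval. Boolean connectives are Boolean operations relative to $[T,\infty)$. If $S$ represents $\psi$ from $T$, then
$$\big(S+(M/m_j)\mathbb N\big)\cap[T+M,\infty)$$
represents, from $T+M$, the existential quantification of $\psi$ over the $j$-th variable. Indeed, let $x\ge T+M$. The numbers $x-\lambda M/m_j$ with $0\le\lambda<m_j$ are at least $T$. They take all residues modulo $m_j$, and subtracting any multiple of $M/m_j$ leaves the other residues unchanged.

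The resulting circuit has polynomial size, and it is non-empty exactly if the sentence is true. ∎

**Lemma 12.** *Periodic non-emptiness reduces to circuit non-emptiness.*

*Proof.* Let $N=|w|$, and let $w[i,x]$ be the factor of length $x$ of $www\cdots$ that starts after $i$ letters. For $0\le i,j<N$ and a subexpression $F$, put
$$R^{ij}=\{x: i+x\equiv j\ (\mathrm{mod}\ N)\},\qquad S_F^{ij}=\{x\in R^{ij}: w[i,x]\in L(F)\}.$$
We compute the matrices $S_F$ by a circuit. Atoms are immediate. Boolean operations act entrywise, with complement taken relative to $R^{ij}$. Concatenation is the matrix product over $(\cup,+)$. Star is the matrix star, which Kleene's algorithm computes with $O(N^3)$ gates. Counting is handled by repeated squaring, using $F^{[k,l]}=F^k(F\cup\varepsilon)^{l-k}$. Finally, $L(E)\cap w^*\ne\emptyset$ if and only if $S_E^{00}\ne\emptyset$. ∎

**Lemma 13.** *Circuit non-emptiness reduces to periodic non-emptiness for plain expressions over two letters.*

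*Proof.* We can compute in polynomial time which gates contain 0. If the output does, we return a fixed positive instance. Otherwise we keep only the positive part $X'=X\setminus\{0\}$ of each gate $X$.

The positive part of $X+Y$ is $X'+Y'$, together with $X'$ if $0\in Y$, and with $Y'$ if $0\in X$. The positive part of $X^*$ is $X'\cup(X'+X'^*+X')$. Intersection and the empty set are obtained from union and complement. So we may assume a circuit with $n$ gates over subsets of $\mathbb N^+$, whose operations are
$$\{1\},\qquad X\cup Y,\qquad X+Y,\qquad X+X^*+X,\qquad\mathbb N^+\setminus X.$$

*Cells and registers.* Put $h=2n+1$ and $N=2h$. Take distinct letters $a_1,\dots,a_N,\#$, and let $w=a_1\cdots a_N\#$. For $0\le i\le j\le N$ put $\pi(i,j)=a_{i+1}\cdots a_j$. For $0\le i,j\le N$ and $x\ge1$ put
$$\omega(i,j,x)=\pi(i,N)\,\#\,w^{x-1}\,\pi(0,j).$$
The *cell* $C(i,j)=\{\omega(i,j,x):x\ge1\}$ has a complement-free expression of polynomial size. Distinct cells are disjoint. We use two facts.

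- A product $\omega(i_1,j_1,x_1)\cdots\omega(i_e,j_e,x_e)$ lies in a cell exactly if $j_\nu=i_{\nu+1}$ for all $\nu<e$. It then equals $\omega(i_1,j_e,x_1+\dots+x_e)$.
- For $i'<i''$, the word $\pi(i',i'')\,\omega(i,j,x)$ lies in a cell exactly if $i''=i$. It then equals $\omega(i',j,x)$. The symmetric statement holds for extensions on the right.

A language *holds* $X$ in cell $(i,j)$ if its intersection with $C(i,j)$ is $\{\omega(i,j,x):x\in X\}$. For $1\le r<h$, *register* $r$ is the cell $(N-r,r)$. Let $K_r$ be the union of the first $r$ registers.

*Writing a register.* Let $L(E)\subseteq K_{r-1}$ hold $X$ in register $s$ and $Y$ in register $t$, where $s,t<r$. Each construction below mentions $E$ once, leaves the first $r-1$ registers unchanged, and produces a subset of $K_r$.

To write $\{1\}$ into register $r$, take $E\cup\omega(N-r,r,1)$.

To write $X\cup Y$, take
$$\Big(\big(\varepsilon\cup\pi(N-r,N-s)\cup\pi(N-r,N-t)\big)\cdot E\cdot\big(\varepsilon\cup\pi(s,r)\cup\pi(t,r)\big)\Big)\cap K_r.$$
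By the second fact, only words of registers $s$ and $t$ survive a proper extension. They remain in $K_r$ only if they are extended on both sides, and then they land in register $r$.

To write $X+Y$, first form
$$E'=\Big(\big(\varepsilon\cup\pi(N-r,N-s)\cup\pi(h,N-t)\big)\cdot E\cdot\big(\varepsilon\cup\pi(s,h)\cup\pi(t,r)\big)\Big)\cap K,$$
where $K=K_{r-1}\cup C(N-r,h)\cup C(h,r)$. This preserves the old registers, and it holds $X$ in cell $(N-r,h)$ and $Y$ in cell $(h,r)$. Now take $(E')^*\cap K_r$. Every cell of $K$ has first index at least $h$ and second index at most $h$. By the first fact, a product of two or more words of $L(E')$ lies in a cell only if all junctions are at $h$. So the old registers are unchanged, and register $r$ holds $X+Y$.

To write $X+X^*+X$, use the same construction with $s=t$ and with $C(h,h)$ added to $K$. Then $E'$ also holds $X$ in cell $(h,h)$, and this cell may be used any number of times between the two others.

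*Simulating the circuit.* If $L(E)\subseteq K_r$, then $K_r\cap\overline E$ complements the first $r$ registers simultaneously, relative to $\mathbb N^+$. Starting from $E=\emptyset$, we maintain that for each processed gate, one register holds its value and another holds the complement of its value.

A complement gate requires no work. For any other gate, write its value into a new register and then complement all registers. The two registers of every earlier gate have now exchanged roles, and the new register holds the complement of the new value. Write the value once more into another new register. This restores the invariant.

At most $2n<h$ registers are used. Each operation mentions the previous expression once and adds polynomially many symbols. If the output is held in register $r$ of the final expression $E$, then
$$\pi(0,N-r)\cdot\big(E\cap C(N-r,r)\big)\cdot\pi(r,N)\,\#$$
denotes a subset of $w^*$, which is non-empty exactly if the circuit is.

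We have used only union, intersection, concatenation, star and set difference. All of these commute with an injective morphism, so we may encode the letters by binary words of equal length. De Morgan's law then removes the intersections without duplicating any subexpression. ∎

**Proof of Theorem 5.** Circuit non-emptiness is $\mathsf{AEXP}(\mathrm{poly})$-complete by Lemmas 10 and 11. Lemma 12 transfers the upper bound to periodic non-emptiness, and Lemma 13 transfers the lower bound. ∎
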